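# Exact Sizes without Separation: Approximating Cardinality-Constrained K-Means Clustering and Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-means clustering of $N$ datapoints with prescribed cluster sizes and a prescribed number of outliers. Suppose that the sizes lie in $[n,Rn]$ and take $t$ distinct values. We give a deterministic algorithm that meets all cardinalities exactly and achieves the approximation ratio $O(R\log(2N/n))$ on every dataset. For fixed $t$, it runs in time polynomial in $N$, $K$ and the dimension. The algorithm rests on a size-preserving reduction from squared distances to a metric. The exponent of its running time is $O(t)$, which is optimal up to a factor $\log t$ under the Exponential Time Hypothesis, even for algorithms with an arbitrary finite approximation ratio.

**Keywords:** $K$-means clustering, cardinality constraints, outlier detection, approximation guarantee

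## 1. Introduction

In many clustering applications the sizes of the groups are fixed before the data are seen. Examples include teams, classrooms and customer segments. Some datapoints may also have to be set aside as outliers.

Rujeerapaiboon, Schindler, Kuhn and Wiesemann (2019) formalize this task as follows. Given $\xi_1,\dots,\xi_N\in\mathbb R^d$ and integers $n_0\ge0$ and $n_1,\dots,n_K\ge1$ with sum $N$,

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{k=1}^K F(I_k),\quad\text{where}\quad F(I)=\min_{\zeta\in\mathbb R^d}\sum_{i\in I}\|\xi_i-\zeta\|^2,\\[2mm]
\text{subject to}&(I_0,\dots,I_K)\text{ partitions }\{1,\dots,N\},\quad |I_k|=n_k\ \ \forall k.
\end{array}\tag{1}
$$

The set $I_0$ holds the outliers. They prove that their conic relaxations are tight if the clusters have equal sizes and are perfectly separated, and they close by asking for a-priori guarantees under weaker conditions. We pursue this question with no condition on the data and with $K$ as part of the input.

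Problem (1) is commonly solved by alternating between centroid updates and assignment problems; see Bradley et al. (2000) and Malinen et al. (2025). Luo and Mixon (2025) prove recovery guarantees for this method under balanced ball models. For arbitrary data, Bhattacharya et al. (2018) obtain $(1+\varepsilon)$-approximations for constrained $K$-means, but their running time is exponential in $K$.

A related literature studies capacitated clustering, where upper bounds are attached to candidate centers. Dai and Li (2026) obtain constant ratios for $K$-median by slightly exceeding the capacities or the number of centers. Cheng et al. (2026) treat low-dimensional data using $(1+\varepsilon)K$ centers. Neither type of violation is allowed in (1).

For $K$-median, exact constraints can be handled at a logarithmic loss by embedding the metric into trees; see Fakcharoenphol et al. (2004) and Adamczyk et al. (2019). This technique does not apply directly to squared distances. Any metric that dominates the squared distances between the numbers $1,\dots,N$ stretches consecutive pairs by a factor of at least $N-1$ on average.

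| | Rujeerapaiboon et al. | Bhattacharya et al. | Adamczyk et al. (trees) | This paper |
|---|---|---|---|---|
| objective | $K$-means | $K$-means | $K$-median | $K$-means |
| data | separated | arbitrary | arbitrary | arbitrary |
| sizes | equal | arbitrary | capacities | $t$ values, $t$ fixed |
| polynomial in $K$ | yes | no | yes | yes |
| ratio | $1$ | $1+\varepsilon$ | $O(\log K)$ | $O(R\log(2N/n))$ |

*Table 1. A-priori guarantees for clustering with size constraints.*

We overcome this obstacle by measuring distances along chains of populated locations. A clustering that is cheap in the resulting metric can have a large $K$-means cost, but it can be repaired. One draws a random member of each cluster, places a center near it, and solves one assignment problem. Our contributions are the following.

1. We reduce (1) to a metric problem with the same cardinalities, losing a factor $O(R)$ that is independent of $N$, $K$, $d$ and $t$.
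2. We obtain a deterministic $O(R\log(2N/n))$-approximation for (1) that runs in polynomial time for fixed $t$. For comparable sizes and no outliers, the ratio is $O(\log K)$. We know of no earlier polynomial-time algorithm with a polylogarithmic ratio for unequal prescribed sizes and unbounded $K$.
3. We prove that the dependence of the running time on $t$ is nearly optimal.
4. We extend the guarantee to imprecisely known sizes and to a few additional clusters of arbitrary size.

Section 2 proves the lower bound. Sections 3 and 4 develop the algorithm without and with outliers, and Section 5 concludes.

**Notation.** We set $d_{ij}=\|\xi_i-\xi_j\|^2$ and write $\mathrm{OPT}$ for the optimal value of (1). Throughout, $n\le n_k\le Rn$ for $k\ge1$, where $n$ is a positive integer. The number $n_0$ is unrestricted, and singleton clusters may be counted as outliers. The distinct sizes are $s_1,\dots,s_t$, their multiplicities are $m_1,\dots,m_t$, and

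$$P=\prod_{j=1}^t(m_j+1)\le(K+1)^t.$$

For a vector $a$ we write $a(S)=\sum_{v\in S}a_v$. Coordinates are rational, and "poly" denotes a fixed polynomial in the input length.

## 2. Problem Formulation and Analysis

We use the following standard identity, which follows by expanding the squares.

**Lemma 1.** *For every nonempty set $I$, we have $F(I)=\frac1{2|I|}\sum_{i,j\in I}d_{ij}$.*

An algorithm with a finite approximation ratio decides whether $\mathrm{OPT}=0$. We first show that this task already forces the exponent of the running time to grow with $t$.

**Theorem 1 (Complexity).** *Under the Exponential Time Hypothesis (ETH), no algorithm decides whether $\mathrm{OPT}=0$ in time $\varphi(t)N^{o(t/\log t)}$, for any function $\varphi$. This holds even if $d=1$, $n_0=0$ and $R<2$.*

*Proof.* Consider a constraint satisfaction problem with values in $\{1,\dots,q\}$ and $\kappa$ constraints, each listing the allowed value pairs of two variables. Under ETH, it cannot be decided in time $\varphi(\kappa)q^{o(\kappa/\log\kappa)}$ for any $\varphi$. This is the lower bound of Marx (2010) for partitioned subgraph isomorphism.

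*Step 1: vectors.* Introduce a coordinate for each constraint $c$ and one for each pair $(x,c)$ such that variable $x$ occurs in $c$. Number these coordinates $1,\dots,r$, where $r=3\kappa$. Order the constraints containing $x$ cyclically, and let $c^x$ be the successor of $c$. For each constraint $c$ on $(x,y)$ and each allowed pair $(a,b)$, form the vector

$$e_c+a\,e_{(x,c)}+(q-a)e_{(x,c^x)}+b\,e_{(y,c)}+(q-b)e_{(y,c^y)}.$$

Call these vectors $w^1,\dots,w^\nu$. Each has at most five nonzero entries, and its entries sum to $L=2q+1$.

Let $w^*$ equal $1$ on the constraint coordinates and $q$ on all others. A subfamily sums to $w^*$ exactly when it selects one pair per constraint and the selected pairs agree on every variable. Such a subfamily has $\kappa$ members. We may assume $\nu\ge\kappa$ and $\sum_gw^g\ge w^*$, since otherwise the answer is negative.

*Step 2: the clustering instance.* With the convention $0^0=1$, put

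$$Q=14(L+1)^2r^{12},\qquad \beta_j=\sum_{p=0}^{12}j^pQ^{13-p}\quad(j=0,\dots,r).$$

Prescribe the following clusters, where $j$ ranges over $1,\dots,r$.

| size | $\beta_0$ | $\beta_0+L$ | $\beta_j+1$ | $\beta_j$ |
|---|---|---|---|---|
| multiplicity | $\kappa$ | $\nu-\kappa$ | $w_j^*$ | $\sum_gw_j^g-w_j^*$ |

At each location $g\in\{1,\dots,\nu\}\subset\mathbb R$, place

$$N_g=\beta_0+L+\sum_{j=1}^rw_j^g\beta_j$$

datapoints. Since $\sum_jw_j^*=\kappa L$, the sizes sum to $N=\sum_gN_g$. All sizes lie in $[Q^{13},(1+\frac1{L+1})Q^{13})$. Hence $R<2$, $t\le6\kappa+2$ and $N=(\kappa q)^{O(1)}$.

*Step 3: equivalence.* A clustering has cost zero exactly when each cluster lies within one location. By the range of the sizes, location $g$ must then contain exactly $L+1$ clusters. Let $z_j$ count those whose size is derived from $\beta_j$, and set $w_0^g=1$. Adding $L+1$ sizes produces no carries in base $Q$, so comparing digits gives

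$$\sum_{j=0}^rz_jj^p=\sum_{j=0}^rw_j^gj^p\qquad(p=0,\dots,12).$$

Thus $\sum_jz_j\psi(j)=\sum_jw_j^g\psi(j)$ for every polynomial $\psi$ of degree at most $12$. Taking $\psi(x)=\prod_{j:w_j^g>0}(x-j)^2$ shows that $z$ vanishes outside the support of $w^g$. Lagrange interpolation on this support then gives $z=w^g$.

The units digit of $N_g$ is $L$, which leaves two possibilities. Either the location uses size $\beta_0+L$ together with sizes $\beta_j$, or it uses size $\beta_0$ together with sizes $\beta_j+1$. The prescribed multiplicities are met exactly when the vectors of the locations of the second kind sum to $w^*$. Therefore $\mathrm{OPT}=0$ if and only if the constraints are satisfiable. ∎

## 3. Prescribed Cardinalities without Outliers

We now relax (1) to a metric problem, show how to round its solutions, and solve it approximately. The constructions allow any $n_0$, and we indicate which statements require $n_0=0$.

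### 3.1. A Metric Relaxation

We select populated locations by the filtering technique of Lin and Vitter (1992) and Shmoys et al. (1997).

Let $h=\lceil n/2\rceil$. Let $\rho_i$ be the $h$-th smallest of $d_{i1},\dots,d_{iN}$, and fix a set $B_i$ of $h$ indices $j$ with $d_{ij}\le\rho_i$. Scan the datapoints in nondecreasing order of $\rho_i$. Declare $i$ a *hub* if $d_{iv}>4\rho_i$ for all earlier hubs $v$. Let $H$ be the set of hubs, and let $\pi(i)$ be a hub nearest to $i$.

**Lemma 2 (Hubs).** *The following hold.*

- *(a) $d_{i\pi(i)}\le4\rho_i$ for all $i$.*
- *(b) $d_{uv}>4\max\{\rho_u,\rho_v\}$ for distinct hubs $u,v$.*
- *(c) $\pi(j)=v$ for all $v\in H$ and $j\in B_v$. In particular, $|H|\le2N/n$.*
- *(d) $\sum_{i\in I}\rho_i\le4F(I)$ whenever $|I|\ge n$.*

*Proof.* Claims (a) and (b) follow from the scan. If $j\in B_v$, then $\xi_j$ is within distance $\sqrt{\rho_v}$ of $\xi_v$. By (b), it is farther than $\sqrt{\rho_v}$ from every other hub, which proves (c).

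For (d), at most $h-1\le|I|/2$ indices $j$ satisfy $d_{ij}<\rho_i$. Hence $\sum_{j\in I}d_{ij}\ge|I|\rho_i/2$. Sum over $i\in I$ and apply Lemma 1. ∎

Let $\delta$ be the shortest-path metric of the complete graph on $H$ with edge lengths $d_{uv}$. Our relaxation chooses a partition $I$ feasible in (1) and hubs $u_1,\dots,u_K$, possibly with repetitions, to

$$\text{minimize}\quad M(I,u)=\sum_{k=1}^K\sum_{i\in I_k}\big(\rho_i+\delta(\pi(i),u_k)\big).\tag{$\mathcal R$}$$

**Proposition 1 (Lower Bound).** *We have $\min\mathcal R\le106\,\mathrm{OPT}$.*

*Proof.* Take an optimal partition for (1). Lemma 2(a) gives

$$\delta(\pi(i),\pi(j))\le d_{\pi(i)\pi(j)}\le3(4\rho_i+d_{ij}+4\rho_j).$$

Set $u_k=\pi(j)$ for a uniformly random $j\in I_k$. By Lemmas 1 and 2(d), the expected contribution of cluster $k$ is at most $25\sum_{i\in I_k}\rho_i+6F(I_k)\le106F(I_k)$. ∎

### 3.2. Transport along Chains of Hubs

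For $a,a'\in\mathbb R_+^H$ with equal total mass, let $W(a,a')$ be the least cost of transporting $a$ to $a'$ at unit costs $d_{uv}$. We use four standard facts.

- The function $\sqrt W$ satisfies the triangle inequality.
- $W(\lambda a,\lambda a')=\lambda W(a,a')$ for $\lambda>0$.
- $W(a+c,a'+c)\le W(a,a')$ for $c\ge0$.
- Integral vectors admit an integral optimal transport plan.

A long move can be replaced by several short ones if the intermediate hubs have mass to pass on. The next lemma quantifies this. It is a tree analogue of the comparison between the Wasserstein distance and the $\dot H^{-1}$ norm due to Peyre (2018).

For an edge $e=\{u,v\}$ of a tree on $H$, write $d_e=d_{uv}$, and let $S_e$ be the vertex set on one side of $e$.

**Lemma 3 (Relay Inequality).** *Let $G$ be a spanning tree on $H$. Let $a,a'\in\mathbb R_+^H$ have equal total mass, and suppose that $a_v\ge h$ for all $v$. With $f_e=|a(S_e)-a'(S_e)|$, we have*

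$$W(a,a')\le24\sum_{e\in G}d_e\Big(f_e+\frac{f_e^2}{h}\Big).$$

*Proof.* Denote the sum by $E$.

*Step 1: we show that $W(2a,a+a')\le4E$.* Decompose the tree flow from $a$ to $a'$ into weighted paths, so that the paths through $e$ have total weight $f_e$. Mass that stays in place is represented by trivial paths.

Root $G$, let $e(v)$ be the parent edge of $v$, and set $\theta_e=h/(h+f_e)$. Interrupt each path at each interior vertex $v$ other than its top vertex, independently with probability $\theta_{e(v)}$. Replace each resulting segment by a direct jump between its endpoints.

Every path that can be interrupted at $v$ uses $e(v)$. The expected weight $r_v$ interrupted there is thus at most $\theta_{e(v)}f_{e(v)}\le h\le a_v$. The expected jumps transport $a+r$ to $a'+r$. Adding the stationary mass $a-r$ gives a plan from $2a$ to $a+a'$.

To bound its cost, also cut each path at its top vertex. The jump across that vertex costs at most twice the sum of the costs of its two parts. Consider one of the resulting halves, with edges $e_1,\dots,e_m$ listed upward. Write $\lambda_i=\sqrt{d_{e_i}}$ and $\theta_i=\theta_{e_i}$. For $i\le j$, the edges $e_i$ and $e_j$ belong to the same segment with probability

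$$p_{ij}=p_{ji}=\prod_{l=i+1}^j(1-\theta_l).$$

Telescoping gives

$$\sum_{j\le i}p_{ij}\theta_j=1-\prod_{l\le i}(1-\theta_l)\le1,\qquad
\sum_{j>i}p_{ij}\theta_j\le\sum_{j>i}\theta_j\prod_{l=i+1}^{j-1}(1-\theta_l)\le1.$$

By the Euclidean triangle inequality and the bound $2\lambda_i\lambda_j\le\lambda_i^2\theta_j/\theta_i+\lambda_j^2\theta_i/\theta_j$, the expected cost of this half per unit weight is at most

$$\sum_{i,j}p_{ij}\lambda_i\lambda_j
\le\sum_i\frac{\lambda_i^2}{\theta_i}\sum_jp_{ij}\theta_j
\le2\sum_i d_{e_i}\Big(1+\frac{f_{e_i}}h\Big).$$

Summing over all halves and including the factor $2$ for the top vertices yields $4E$.

*Step 2: we remove the additional mass.* Let $\bar a=(a+a')/2$. Step 1 gives $W(a,\bar a)\le2E$. Leaving the mass $a'/2$ in place gives $W(\bar a,a')\le W(a,a')/2$. Therefore

$$\sqrt{W(a,a')}\le\sqrt{2E}+\sqrt{W(a,a')/2},$$

and so $W(a,a')\le4(3+2\sqrt2)E\le24E$. ∎

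### 3.3. Rounding Algorithm

The relaxation controls the linear terms in Lemma 3, but not the quadratic ones. Algorithm 1 handles these by moving each center to the hub of a random cluster member. Every net flow then has mean zero, so its expected square is a variance, which is additive over the clusters.

Sampling centers from clusters goes back to Inaba et al. (1994). Bounding a transport cost by the variance of a flow is familiar from random matching; see Ambrosio et al. (2019).

**Algorithm 1 (Rounding).**

1. **Input:** a feasible solution $(I,u)$ of $\mathcal R$. Set $U=I_1\cup\dots\cup I_K$, $b_v=|U\cap\pi^{-1}(v)|$ and $\ell_v=\sum_{k:u_k=v}n_k$.
2. Compute a basic optimal solution of the uncapacitated flow problem from $b$ to $\ell$ on $H$ with costs $d_{uv}$. It is integral and supported on a forest. Extend this forest to a spanning tree $G$.
3. Decompose the flow into unit paths, adding trivial paths so that $b_v$ paths start and $\ell_v$ paths end at each $v$. Give each $i\in U$ its own path starting at $\pi(i)$. Distribute the paths ending at $v$ among the clusters with $u_k=v$, giving $n_k$ to cluster $k$. This partitions $U$ into $J_1,\dots,J_K$.
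4. Let $c_k$ be the hub of a uniformly random member of $J_k$, independently for each $k$. The proof below makes this choice deterministic.
5. **Output:** a partition $I'$ feasible in (1) that minimizes $\sum_{k\ge1}\sum_{i\in I_k'}d_{ic_k}$. This is a linear assignment problem.

**Theorem 2 (Rounding).** *If $n_0=0$, then Algorithm 1 can be implemented in deterministic polynomial time so that its output costs at most $192R\,M(I,u)$ in (1).*

*Proof.* Let $\Lambda=\sum_k\sum_{i\in I_k}\delta(\pi(i),u_k)$.

*Step 1: choice of the centers.* Routing each $i\in I_k$ along a shortest path from $\pi(i)$ to $u_k$ gives a flow from $b$ to $\ell$ of cost $\Lambda$. The paths found by the algorithm therefore have total length at most $\Lambda$.

For $e\in G$, let $x_{ke}$ be the fraction of members of $J_k$ whose hubs lie in $S_e$. The number of their paths that cross $e$ is either $n_kx_{ke}$ or $n_k(1-x_{ke})$. Hence

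$$\sum_ed_eV_e\le\Lambda,\qquad\text{where}\quad V_e=\sum_kn_kx_{ke}(1-x_{ke}).\tag{2}$$

Define $X_{ke}=n_k(\mathbf 1\{c_k\in S_e\}-x_{ke})$. For fixed $e$, these variables are independent and have mean zero. As $n_k\le Rn\le2Rh$, we obtain

$$\mathbb E\sum_k|X_{ke}|=2V_e,\qquad
\mathbb E\Big(\sum_kX_{ke}\Big)^2=\sum_kn_k^2x_{ke}(1-x_{ke})\le2RhV_e.$$

By (2), the quantity

$$\Psi=\sum_ed_e\Big[\sum_k|X_{ke}|+\frac1h\Big(\sum_kX_{ke}\Big)^2\Big]$$

has expectation at most $(2+2R)\Lambda\le4R\Lambda$. Once some centers are fixed, its conditional expectation is an explicit sum of the same moments and of known terms. We can thus fix the centers one at a time without increasing it, and obtain $\Psi\le4R\Lambda$.

Set $\ell_v'=\sum_{k:c_k=v}n_k$ and $f_e=|b(S_e)-\ell'(S_e)|$. Since $f_e=|\sum_kX_{ke}|$, we have

$$\sum_ed_e\Big(f_e+\frac{f_e^2}h\Big)\le4R\Lambda.\tag{3}$$

This step holds for every $n_0$.

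*Step 2: assignment.* If $n_0=0$, then $b_v\ge h$ by Lemma 2(c). Lemma 3 and (3) give $W(b,\ell')\le96R\Lambda$.

An integral optimal plan sends each datapoint $i$ from $\pi(i)$ to some hub $\tau(i)$, and each hub $v$ receives exactly $\ell_v'$ points. Distribute these among the clusters centered at $v$. By Lemma 2(a), this assignment costs

$$\sum_id_{i\tau(i)}\le\sum_i\big(2d_{i\pi(i)}+2d_{\pi(i)\tau(i)}\big)\le8\sum_i\rho_i+192R\Lambda\le192R\,M(I,u).$$

The algorithm's assignment is no more expensive, and replacing the centers by centroids cannot increase the cost. ∎

### 3.4. Approximation Guarantee

To solve $\mathcal R$, we use the embedding theorem of Fakcharoenphol et al. (2004), derandomized as in that paper and in Charikar et al. (1998).

**Lemma 4 (Tree Embedding).** *Given a metric $\delta$ on $H$, one can compute in deterministic polynomial time a list of edge-weighted trees with leaf set $H$ and a probability distribution on this list. Every tree metric $\delta_T$ satisfies $\delta_T\ge\delta$, and $\mathbb E\,\delta_T(u,v)\le\alpha\,\delta(u,v)$ for all $u,v\in H$, where $\alpha=O(\log(2|H|))$.*

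**Theorem 3 (Guarantee without Outliers).** *If $n_0=0$, a feasible solution of (1) with cost $O(R\log(2RK))\cdot\mathrm{OPT}$ can be computed deterministically in time $P^2\cdot\mathrm{poly}$.*

*Proof.* For each tree $T$ from Lemma 4, we solve $\mathcal R$ exactly with $\delta_T$ in place of $\delta$. The term $\sum_i\rho_i$ is constant because $n_0=0$.

Root $T$. For a node $y$, let $w_y$ be the length of its parent edge, and let $g_y$ be the number of datapoints whose hubs lie below $y$. Suppose that $z_j^y$ clusters of size $s_j$ are placed below $y$. On a tree, the optimal assignment sends exactly the net imbalance across each edge, so it costs $\sum_yw_y|g_y-s^\top z^y|$.

We minimize this expression by dynamic programming over the $P$ integer vectors $0\le z\le m$. Set $\Phi_v(z)=0$ at the leaves, and set

$$\Phi_x(z)=\min_{\sum_yz^y=z}\ \sum_{y\text{ child of }x}\Big(\Phi_y(z^y)+w_y|g_y-s^\top z^y|\Big)\tag{4}$$

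at the other nodes. Processing the children one at a time requires $O(P^2)$ evaluations per edge. The entry $z=m$ at the root gives the optimal placement.

By averaging, some tree has optimal value at most $\alpha\min\mathcal R$. Since $\delta\le\delta_T$, the best solution found satisfies $M(I,u)\le\alpha\min\mathcal R$. Proposition 1 and Theorem 2 bound its rounded cost by $192\cdot106\,R\alpha\,\mathrm{OPT}$. Finally, $|H|\le2N/n\le2RK$. ∎

## 4. Prescribed Cardinalities with Outliers

If $n_0>0$, a hub may retain too few datapoints for Lemma 3 to apply. We resolve this by letting the outliers in the sets $B_v$ take part in the transport. This may change which points are outliers, but it preserves their number. The result is our main theorem.

**Theorem 4 (Guarantee with Outliers).** *For every dataset and every $n_0$, one can compute deterministically in time $P^2\cdot\mathrm{poly}$ a partition $I'$ with $|I_k'|=n_k$ for $k=0,\dots,K$ and*

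$$\sum_{k=1}^KF(I_k')\le C\,R\log(2N/n)\cdot\mathrm{OPT},$$

*where $C$ is an absolute constant.*

*Proof. Step 1: solving the relaxation.* Add to the state in (4) the number $g\in\{0,\dots,N\}$ of retained datapoints below the node. At a leaf $v$, let $\Phi_v(z,g)$ be the sum of the $g$ smallest values $\rho_i$ with $\pi(i)=v$, or $+\infty$ if there are fewer than $g$ such points. In (4), also minimize over the numbers $g_y$ subject to $\sum_yg_y=g$.

The root entry $(m,N-n_0)$ solves the tree problem exactly. As before, we obtain a solution with $M(I,u)\le106\,\alpha\,\mathrm{OPT}$, where $\alpha=O(\log(2N/n))$.

*Step 2: rounding.* Run Algorithm 1, and retain the notation from the proof of Theorem 2. Define

$$U^+=U\cup\bigcup_{v\in H}B_v,\qquad o_v=|B_v\setminus U|.$$

By Lemma 2(c), exactly $b_v+o_v\ge h$ points of $U^+$ have hub $v$. Adding $o$ to both $b$ and $\ell'$ does not change the imbalances $f_e$. Lemma 3 and (3) therefore give

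$$W^*:=W(b+o,\ell'+o)\le96R\Lambda.$$

An integral optimal plan defines a map $\tau:U^+\to H$ that sends $\ell_v'+o_v$ points to each hub $v$. Call $i\in U^+\setminus U$ *idle* if $\tau(i)=\pi(i)$. There are at most $o_v$ idle points at $v$.

At each hub $v$, discard $o_v$ of the points it receives, including all idle ones. Distribute the remaining $\ell_v'$ points among the clusters centered at $v$. Also discard all points outside $U^+$. Each cluster now has its prescribed size, and $N-|U|=n_0$ points are discarded.

For $i\in U$ we have $d_{i\pi(i)}\le4\rho_i$. A non-idle point $i\in U^+\setminus U$ lies in some $B_v$ and has $\tau(i)\ne v$. Lemma 2(b) then gives $d_{iv}\le\rho_v\le d_{v\tau(i)}/4$. Using $d_{i\tau(i)}\le2d_{i\pi(i)}+2d_{\pi(i)\tau(i)}$, we conclude that

$$\sum_{i\in U^+\text{ not idle}}d_{i\tau(i)}\le8\sum_{i\in U}\rho_i+\frac52W^*\le240R\,M(I,u).\tag{5}$$

Every clustered point is non-idle, so (5) bounds the cost of the output of Algorithm 1. ∎

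The hubs depend on the cardinalities only through $n$, and the rounding preserves whichever sizes the relaxation selects. The sizes can therefore be decision variables.

**Corollary 1 (Unknown Cardinalities).** *Let $A_1,\dots,A_t\subseteq[n,Rn]$ be arbitrary sets of integers. Suppose that $m_j$ clusters are of type $j$ and may take any size in $A_j$. If this problem is feasible, then Theorem 4 holds for it with the same ratio and running time.*

*Proof.* Add to the state the total size $\ell\le N$ of the clusters below the node, and use it in place of $s^\top z$ in (4). A leaf state is admissible if $\ell$ can be formed from $z_j$ sizes in $A_j$ for each $j$. The admissible pairs $(z,\ell)$ can be tabulated by adding one cluster at a time. At the root, require $\ell=N-n_0$. The rest of the proof is unchanged. ∎

For $t=1$, this is a polynomial-time algorithm for any set of allowed sizes in $[n,Rn]$. Our last result shows that a few clusters of extreme size need not enter the ratio $R$.

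**Corollary 2 (Exceptional Clusters).** *Suppose that all but $p$ of the $K$ prescribed sizes lie in $[n,Rn]$. Then Theorem 4 holds with an additional factor $N^{O(p)}$ in the running time.*

*Proof.* By Lemma 1, each exceptional cluster $I$ of an optimal solution has a member $c$ with $\sum_{i\in I}d_{ic}\le2F(I)$. Enumerate these $p$ members.

In $\mathcal R$, treat each exceptional cluster like the outlier set, but charge $d_{ic}$ for assigning $i$ to it. Proposition 1 remains valid for the correct enumeration. The dynamic program needs $p$ more counters, and its leaf values are optimal values of assignment problems.

In the rounding, let $U$ be the union of the non-exceptional clusters. Points outside $U^+$ and idle points keep their places. Each non-idle $j\in B_v\setminus U$ passes its place to a distinct non-idle point $i$ discarded at $v$. This is possible because the two sets have the same size. If the place belongs to the exceptional cluster centered at $c$, its new cost is

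$$d_{ic}\le3(d_{iv}+d_{vj}+d_{jc}),\qquad\text{where}\quad d_{vj}\le d_{v\tau(j)}/4.$$

The terms $d_{iv}$ are covered by (5), the terms $d_{vj}$ sum to at most $W^*/4$, and the terms $d_{jc}$ are paid in the relaxation. The total cost is thus $O(R)$ times the relaxed cost. ∎

## 5. Conclusion

For a fixed number of comparable sizes, cardinality-constrained $K$-means with outliers admits a polynomial-time algorithm with a logarithmic a-priori guarantee. The guarantee requires no separation and no data model, and all cardinalities are met exactly. Theorem 1 shows that the number of distinct sizes must enter the exponent of the running time under ETH.

Two questions remain open. The logarithm arises only from the tree embedding, so any better algorithm for $\mathcal R$ would immediately improve Theorem 4. The factor $R$ arises when large clusters send mass through sparsely populated hubs. We do not know whether either loss is necessary.
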